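# ON THE CONVERGENCE OF BLOCK-ITERATIVE PROJECTION METHODS FOR INCONSISTENT CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The block-iterative projection method is studied for convex sets which need not intersect. The relaxation parameters are assumed to lie in $]0,2-\varepsilon]$ and to have a divergent sum. For any given positive least-squares weights, we find a necessary and sufficient condition on the control for weak convergence to a least-squares solution in every problem that has one. When the condition fails, the method fails for some compact sets in $\mathbb R^3$. A weaker condition is necessary and sufficient for polyhedra in finite dimension. Exact thresholds follow for almost simultaneous, cyclic and random controls on three or more sets.

KEY WORDS: Inconsistent convex feasibility problem, block-iterative projection method, variable weights, underrelaxation, least-squares solution.

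C.R. CATEGORIES: G.1.6, G.1.3.

## 1. INTRODUCTION

Let $\{Q_i\mid i\in I\}$, $I=\{1,\dots,m\}$, $m\ge2$, be nonempty closed convex subsets of a real Hilbert space $X$, with orthogonal projections $P_i$. The convex feasibility problem asks for a common point of these sets. When the sets come from measured data, as in image reconstruction, there is often no such point. One then looks for a *least-squares solution*, that is, a minimizer of

$$f(x)=\sum_{i\in I}w_*(i)\,\|P_ix-x\|^2. \tag{1.1}$$

A *weight function* is a nonnegative function on $I$ with sum 1. We fix the weight function $w_*$, assume that all its values are positive, and denote by $M$ the set of minimizers of $f$.

The block-iterative projection (BIP) method of Aharoni and Censor [1] starts from $x^0\in X$ and computes

$$x^{k+1}=x^k+\lambda_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k), \tag{1.2}$$

with weight functions $w_k$ and relaxation parameters $\lambda_k$. It includes the simultaneous method of Cimmino and the row-action method of Kaczmarz. We call the sequence $\{(\lambda_k,w_k)\}$ the *control*, and assume throughout that, for some $\varepsilon\in\,]0,1]$,

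$$0<\lambda_k\le2-\varepsilon,\qquad\sum_k\lambda_k=\infty. \tag{1.3}$$

The control is called *universal* if, for every $X$, every family $\{Q_i\}$ with $M\neq\emptyset$ and every $x^0$, the sequence (1.2) converges weakly to a point of $M$.

Butnariu and Censor [5] considered *almost simultaneous* controls, in which a subsequence of $\{w_k\}$ tends to $w_*$. They proved that if $\inf\lambda_k>0$ and the sequence (1.2) converges, then its limit lies in $M$. Their convergence theorem, however, requires the sets to intersect. Without that assumption, convergence is known for constant weights [7, 13], and summable perturbations are covered by quasi-Fejér arguments [8]. For arbitrary controls and affine sets, recent work concerns boundedness [3, 18].

Row-action methods approach $M$ through underrelaxation [6]. For linear equations treated cyclically, vanishing parameters with a divergent sum suffice [14]. For general sets the customary hypothesis is $\sum\lambda_k^2<\infty$, see [4], and the estimates of [15] for incremental gradient methods lead to the weaker hypothesis $\sum\lambda_k^3<\infty$. De Pierro [10] conjectured that the limit cycles of the underrelaxed method converge as the parameter tends to zero. This is true under additional hypotheses [2], but Cominetti, Roshchina and Williamson [9] disproved it in general.

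In this paper we determine all universal controls. Define the *running weights* by

$$v_0=w_*,\qquad v_{k+1}=v_k+\lambda_k(w_k-v_k), \tag{1.4}$$

and put

$$\rho_k(j)=\frac{v_k(j)}{w_*(j)},\qquad\sigma_k(i)=\max_{j,l\neq i}|\rho_k(j)-\rho_k(l)|. \tag{1.5}$$

Thus $\sigma_k(i)$ measures how unevenly the sets *other than* $Q_i$ have recently been used. We prove that the control is universal if and only if

$$\lim_{k\to\infty}v_k=w_* \tag{A}$$

and

$$\sum_k\lambda_k\sum_{i\in I}w_k(i)\,\sigma_k(i)^2<\infty \tag{B}$$

(Theorem 4.2). A control which is not universal already fails for compact sets in $\mathbb R^3$, from every initial point. For polyhedra in finite dimension, (A) alone is necessary and sufficient (Theorem 3.5).

Condition (B) is void when $m=2$. For $m\ge3$ it has the following consequences.

- If $\inf\lambda_k>0$, as in [5], the control is universal exactly when $\sum\|w_k-w_*\|^2<\infty$ (Corollary 5.1).
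- No universal row-action control has $\sum\lambda_k^3=\infty$, whatever the order of the sets (Theorem 5.2). For equal weights $w_*$ and sweeps with one parameter per sweep, the cubic condition is necessary and sufficient (Corollary 5.3).
- For independent random sampling, the classical condition $\sum\lambda_k^2<\infty$ is necessary as well as sufficient (Corollary 5.4).

Two ideas are adapted from earlier work. Comparing the iterates with a point that moves around a solution is a device of [15]. The configuration in Section 4, parallel segments facing one curved set, is modeled on [9]. As far as we know, the criterion (B), its necessity for each individual control, and the polyhedral theorem for inequalities are new. We do not treat relaxation parameters tending to 2, or weights $w_*$ with zero values.

## 2. PRELIMINARIES

2.1 We write $\omega=\min_iw_*(i)$, and $\delta_i$ for the weight function equal to 1 at $i$. The values of $v_k$ sum to 1, although they may be negative after an overrelaxed step. By (1.3), each step (1.2) is a nonexpansive map. Since $f$ is convex and differentiable, $z\in M$ if and only if $z=\sum_iw_*(i)P_iz$.

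2.2 The following description of $M$ is known, see [12].

PROPOSITION *If $M\ne\emptyset$, the vectors $r_i=z-P_iz$ do not depend on $z\in M$, and*

$$\sum_{i\in I}w_*(i)\,r_i=0,\qquad M=\bigcap_{i\in I}(Q_i+r_i). \tag{2.1}$$

*If $X$ is finite-dimensional and the sets are all compact or all polyhedral, then $M\neq\emptyset$.*

*Proof* The tuples $(x-q_i)_{i\in I}$, with $x\in X$ and $q_i\in Q_i$, form a convex set $Z$. Minimizing $f$ amounts to minimizing a weighted Hilbert norm over $Z$, so the minimizing tuple $(r_i)$ is unique. If $x-r_i\in Q_i$ for all $i$, then $f(x)\le\min f$. Together with 2.1 this gives (2.1). In the two special cases $Z$ is closed. ■

2.3 Suppose that $M\neq\emptyset$, and put

$$R=\max_i\|r_i\|,\qquad\Delta(y)=\max_i\,d(y,Q_i+r_i).$$

For $z\in M$, the set $Q_j+r_j$ lies in the half-space $\{y\mid\langle r_j,y-z\rangle\le0\}$. Hence $\langle r_j,y-z\rangle\le R\,\Delta(y)$ for all $y$. The $w_*$-average of these inner products is zero, by (2.1). Therefore

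$$\sum_{j\in I}w_*(j)\,|\langle r_j,y-z\rangle|\le2R\,\Delta(y),\qquad(y\in X,\ z\in M). \tag{2.2}$$

2.4 LEMMA *Let $a_k,b_k\ge0$ satisfy $a_{k+1}\le|1-\lambda_k|\,a_k+\lambda_kb_k$ for all large $k$.*

*i) If $b_k\to0$, then $a_k\to0$.*

*ii) If $\sum\lambda_kb_k^2<\infty$, then $a_k\to0$ and $\sum\lambda_ka_k^2<\infty$.*

*Proof* By (1.3), $|1-\lambda_k|\le1-\varepsilon\lambda_k/2$. Convexity of the square gives

$$a_{k+1}^2\le(1-\varepsilon\lambda_k/2)\,a_k^2+(2/\varepsilon)\,\lambda_kb_k^2.$$

Since $\sum\lambda_k=\infty$, iterating this inequality yields (i), and summing it yields (ii). ■

## 3. A CONVERGENCE ANALYSIS

3.1 Suppose that $M\ne\emptyset$ and that (A) holds. We first remove from $x^k$ the displacement caused by the imbalance of the running weights. Put

$$u^k=-\sum_jv_k(j)\,r_j,\qquad y^k=x^k-u^k,\qquad g_i^k=y^k-r_i-P_ix^k.$$

By (A) and (2.1), $u^k\to0$. From (1.2) and (1.4) we obtain

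$$y^{k+1}=y^k-\lambda_k\sum_iw_k(i)\,g_i^k,\qquad d(y^k,Q_i+r_i)\le\|g_i^k\|. \tag{3.1}$$

Divide the iterations into *stages* $S_n=\{k\mid k_n\le k<k_{n+1}\}$. Here $k_0=0$, and $k_{n+1}$ is the first index for which $\sum_{k\in S_n}\lambda_k\ge1$. This sum is then at most 3. Define

$$D_n=\sum_{k\in S_n}\lambda_k\sum_iw_k(i)\,\|g_i^k\|^2,\qquad E_n=\sum_{k\in S_n}\lambda_k\sum_iw_k(i)\,\sigma_k(i)^2.$$

Condition (A) implies $E_n\to0$, and (B) says that $\sum E_n<\infty$.

3.2 Both convergence theorems rest on the next estimate.

PROPOSITION *Under the hypotheses of 3.1, for all sufficiently large $n$,*

$$\|y^k-y^{k_n}\|\le\sqrt{3D_n},\qquad\Delta(y^k)\le4\sqrt{D_n/\omega},\qquad(k_n\le k\le k_{n+1}), \tag{3.2}$$

$$\|y^{k_{n+1}}-z\|^2\le\|y^{k_n}-z\|^2-\frac\varepsilon2D_n+\frac{450R^2}{\varepsilon\omega}E_n,\qquad(z\in M). \tag{3.3}$$

*Proof* By (3.1) and the Cauchy–Schwarz inequality, any two of the points $y^k$, $k_n\le k\le k_{n+1}$, are within $\sqrt{3D_n}$ of each other. By (1.4) and (A), for large $n$,

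$$\sum_{k\in S_n}\lambda_kw_k(i)=v_{k_{n+1}}(i)-v_{k_n}(i)+\sum_{k\in S_n}\lambda_kv_k(i)\ge\frac\omega2 .$$

Thus, for each $i$, some $k\in S_n$ has $\|g_i^k\|^2\le2D_n/\omega$. Together with (3.1) this proves (3.2).

Now fix $z\in M$, $i\in I$ and a large $k$. Put $p_i=P_iz=z-r_i$, and choose an index $l\ne i$. By (2.1),

$$r_i+u^k=\beta r_i+s,$$

where

$$\beta=1-(\rho_k(i)-\rho_k(l))\,w_*(i),\qquad s=-\sum_{j\ne i}(\rho_k(j)-\rho_k(l))\,w_*(j)\,r_j .$$

Condition (A) gives $\beta\ge0$ for large $k$, independently of $z$. By (1.5) and (2.2),

$$\|s\|\le R\,\sigma_k(i),\qquad|\langle s,y^k-z\rangle|\le2R\,\sigma_k(i)\,\Delta(y^k).$$

Observe that

$$g_i^k=(x^k-P_ix^k)-\beta r_i-s,\qquad y^k-z-g_i^k=P_ix^k-p_i .$$

The characterization of projections gives $\langle x^k-P_ix^k,P_ix^k-p_i\rangle\ge0$ and $\langle r_i,P_ix^k-p_i\rangle\le0$. Consequently,

$$\langle g_i^k,y^k-z\rangle-\|g_i^k\|^2\ge-\langle s,y^k-z-g_i^k\rangle\ge-R\,\sigma_k(i)\big(2\Delta(y^k)+\|g_i^k\|\big).$$

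Expanding (3.1), and using the convexity of the squared norm and $2-\lambda_k\ge\varepsilon$, we get

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2-\varepsilon\lambda_k\sum_iw_k(i)\|g_i^k\|^2+2R\lambda_k\sum_iw_k(i)\,\sigma_k(i)\big(2\Delta(y^k)+\|g_i^k\|\big).$$

Sum this over $S_n$. By the Cauchy–Schwarz inequality and (3.2), the last terms add up to at most

$$2R\sqrt{E_n}\Big(8\sqrt{3D_n/\omega}+\sqrt{D_n}\Big)\le30R\sqrt{E_nD_n/\omega}\le\frac\varepsilon2D_n+\frac{450R^2}{\varepsilon\omega}E_n .$$

This proves (3.3). ■

3.3 THEOREM *If (A) and (B) hold, then the control is universal.*

*Proof* Since $\sum E_n<\infty$, formula (3.3) shows that $\sum D_n<\infty$ and that $\|y^{k_n}-z\|$ converges for each $z\in M$. By (3.2), $\Delta(y^{k_n})\to0$. The convex continuous function $\Delta$ is weakly lower semicontinuous, so every weak accumulation point of $\{y^{k_n}\}$ lies in $M$, by (2.1). These two properties imply weak convergence to a point of $M$ (Opial's lemma [17]). By (3.2) and $u^k\to0$, the whole sequence $\{x^k\}$ has the same weak limit. ■

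3.4 Without (B), the iterates still approach $M$ in two important cases.

PROPOSITION *Suppose that (A) holds, that $X$ is finite-dimensional, and that the sets are all compact or all polyhedral. Then*

$$d(x^k,M)\to0,\qquad x^k-P_ix^k\to r_i\quad(i\in I),\qquad x^{k+1}-x^k\to0 .$$

*Proof* For each $t>0$, the function $\Delta$ has a positive lower bound on $\{y\mid d(y,M)\ge t\}$. In the compact case this follows from continuity and coercivity. In the polyhedral case it follows from Hoffman's theorem [11], which gives $d(y,M)\le\kappa\Delta(y)$ for a constant $\kappa$.

Put $d_n=d(y^{k_n},M)$, and apply (3.2) and (3.3) with $z$ the point of $M$ nearest to $y^{k_n}$. Recall that $E_n\to0$. Given $t>0$, for large $n$ the number $d_n^2$ decreases by a fixed positive amount whenever $d_n\ge t$, while $d_{n+1}^2\le2t^2$ whenever $d_n<t$. Hence $d_n\to0$. Now (3.3) gives $D_n\to0$, and (3.2) gives $d(x^k,M)\to0$ and $y^{k+1}-y^k\to0$.

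The second assertion follows because $x\mapsto x-P_ix$ is nonexpansive and equals $r_i$ on $M$. The third follows from $u^k\to0$. ■

3.5 THEOREM *The following statements are equivalent.*

*a) Condition (A) holds.*

*b) For every family of nonempty polyhedra in a finite-dimensional space and every $x^0$, the sequence (1.2) converges to a point of $M$.*

*Proof* Let $e$ be a unit vector. Take $Q_i=\{e\}$ and $Q_j=\{0\}$ for $j\ne i$. Then $M=\{w_*(i)e\}$, and Lemma 2.4 gives

$$x^k-v_k(i)\,e\to0 \tag{3.4}$$

for every $x^0$. Thus (b) implies (a).

Assume (a). By Proposition 3.4 it suffices to prove that $\{x^k\}$ converges. Write $Q_i=\{x\mid\langle a_h,x\rangle\le b_h,\ h\in H_i\}$, with disjoint finite index sets $H_i$ whose union is $H$. For $h\in H_i$ put

$$s_h(x)=b_h-\langle a_h,x-r_i\rangle .$$

The vector $x^k-P_ix^k$ is a combination of the normals of the constraints active at $P_ix^k$. Also, $P_ix^k-(x^k-r_i)\to0$. Therefore, for each $c>0$ and all large $k$,

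$$x^{k+1}-x^k\in\operatorname{span}\{a_h\mid|s_h(x^k)|<c\}. \tag{3.5}$$

Call $J\subseteq H$ *recurrent* if, along some subsequence, $s_h(x^k)\to0$ for $h\in J$ while $|s_h(x^k)|$ is bounded away from zero for $h\notin J$. Every subsequence has a further subsequence of this kind. Choose a recurrent set $J$ which is minimal under inclusion. Let $\{x^{j_p}\}$ be a corresponding subsequence, with $|s_h(x^{j_p})|\ge2c>0$ for $h\notin J$.

Suppose that $\{x^k\}$ is not a Cauchy sequence. Then, for a sufficiently small $\gamma>0$, each $j_p$ is followed by a first index $l_p$ with $\|x^{l_p}-x^{j_p}\|>\gamma$. We may assume that $2\gamma\|a_h\|\le c$ for all $h$. The steps tend to zero, so for large $p$ and $j_p\le k\le l_p$ we have $\|x^k-x^{j_p}\|\le2\gamma$. Hence $|s_h(x^k)|\ge c$ for these $k$ and all $h\notin J$.

By (3.5), $x^{l_p}-x^{j_p}$ belongs to $\operatorname{span}\{a_h\mid h\in J\}$, and its norm exceeds $\gamma$. It follows that $\max_{h\in J}|\langle a_h,x^{l_p}-x^{j_p}\rangle|$ is bounded away from zero. Along a subsequence, some fixed $h_0\in J$ therefore has $|s_{h_0}(x^{l_p})|$ bounded away from zero. A further subsequence of $\{x^{l_p}\}$ yields a recurrent subset of $J\setminus\{h_0\}$, contrary to the choice of $J$. ■

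## 4. A CHARACTERIZATION OF UNIVERSAL CONTROLS

4.1 A curved set can convert the imbalance $\sigma_k(i)$ into a motion along $M$ of size comparable to $\lambda_kw_k(i)\sigma_k(i)^2$. We use this to show that (B) is necessary.

THEOREM *Suppose that (A) holds and (B) fails. Then there are compact convex sets $Q_1,\dots,Q_m$ in $\mathbb R^3$, all but one of them line segments, such that for every $x^0$ the sequence (1.2) has at least two accumulation points.*

*Proof* Since (B) fails, there are distinct indices $i,j,l$ such that

$$\sum_k\lambda_kw_k(i)\,\alpha_k^2=\infty,\qquad\text{where }\alpha_k=\rho_k(j)-\rho_k(l). \tag{4.1}$$

Denote the coordinates in $\mathbb R^3$ by $(\xi,\eta,\zeta)$. Put $c_j=1/w_*(j)$, $c_l=-1/w_*(l)$, and $c_h=0$ for the other indices. Define

$$Q_h=[-1,1]\times\{c_h\}\times\{-1\},\qquad(h\ne i).$$

The set $Q_i$ will be chosen from the class $\mathcal C$ of compact convex sets $C$ satisfying

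$$[-2,2]\times\{0\}\times\{0\}\subseteq C\subseteq\{\zeta\ge0\}.$$

This class is complete in the Hausdorff metric.

Put $\mu=1-w_*(i)\in\,]0,1[$. For every choice of $Q_i\in\mathcal C$, the point $(0,0,-\mu)$ is the $w_*$-average of its projections. Hence (2.1) gives

$$M=[-1,1]\times\{0\}\times\{-\mu\}.$$

Finally, consider the circular cone

$$K=\{(\xi,\eta,\zeta)\mid\xi\ge-3,\ \zeta\ge0,\ \eta^2\le2(\xi+3)\zeta\}.$$

*Step 1. The sets $C'\in\mathcal C$ with $P_{C'}=P_K$ on a neighborhood of $M$ are dense in $\mathcal C$.*

Given $C\in\mathcal C$ and $\tau>0$, let $C'$ be the convex hull of the two sets

$$C_\tau=C+(0,0,\tau),\qquad K_\tau=K\cap\{|\xi|\le2,\ \zeta\le\tau\}.$$

Then $C'\in\mathcal C$, and $C'\to C$ as $\tau\to0$. For $z=(\xi,0,-\mu)\in M$ we have $P_Kz=(\xi,0,0)$, and

$$\langle z-P_Kz,\,q-P_Kz\rangle\le-\mu\tau,\qquad(q\in C_\tau).$$

By continuity and compactness, all $x$ near $M$ satisfy $P_Kx\in K_\tau$ and $\langle x-P_Kx,q-P_Kx\rangle\le0$ for $q\in C_\tau$. The last inequality also holds for $q\in K_\tau$, hence for all $q\in C'$. Thus $P_{C'}x=P_Kx$.

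*Step 2. If $Q_i=C'$ is as in Step 1, then for every $x^0$ the iterates $x^k=(\xi_k,\eta_k,\zeta_k)$ satisfy $\xi_k>1/2$ infinitely often.*

By Proposition 3.4, $d(x^k,M)\to0$. For large $k$, the point $P_ix^k=P_Kx^k=(\xi_k',\eta_k',\zeta_k')$ therefore has $|\xi_k'|<2$, and $t_k:=\zeta_k'-\zeta_k$ lies in $[\mu/2,1]$. Near this point, $K$ is the epigraph of the smooth function $\eta^2/(2(\xi+3))$. Since $x^k-P_Kx^k$ is normal to $K$,

$$\xi_k'-\xi_k=\frac{t_k(\eta_k')^2}{2(\xi_k'+3)^2},\qquad\eta_k-\eta_k'=\frac{t_k\eta_k'}{\xi_k'+3}.$$

In particular,

$$\xi_k'-\xi_k\ge\frac{\mu}{100}(\eta_k')^2,\qquad|\eta_k|\le2|\eta_k'|. \tag{4.2}$$

Suppose that $\xi_k\le1/2$ for all large $k$. The projections onto the segments $Q_h$ then do not decrease the first coordinate, so

$$\xi_{k+1}-\xi_k\ge\frac{\mu}{100}\,\lambda_kw_k(i)\,(\eta_k')^2 .$$

As $\{\xi_k\}$ is bounded above, we deduce from this and (4.2) that

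$$\sum_k\lambda_kw_k(i)\,(\eta_k')^2<\infty,\qquad\sum_k\lambda_kw_k(i)\,\eta_k^2<\infty. \tag{4.3}$$

By (1.4), $\alpha_{k+1}=(1-\lambda_k)\alpha_k+\lambda_k\sum_hw_k(h)c_h$. Subtracting this from the second coordinate of (1.2) gives

$$\eta_{k+1}-\alpha_{k+1}=(1-\lambda_k)(\eta_k-\alpha_k)+\lambda_kw_k(i)\,\eta_k' .$$

Lemma 2.4(ii) and (4.3) yield $\sum\lambda_k(\eta_k-\alpha_k)^2<\infty$. With the second sum in (4.3), this contradicts (4.1).

*Step 3. Choice of $Q_i$.*

For a rational initial point, a positive integer $N$ and a choice of sign, consider

$$U=\{C\in\mathcal C\mid\text{with }Q_i=C,\ \pm\xi_k>1/2\text{ for some }k\ge N\}. \tag{4.4}$$

Each iterate depends continuously on $C$, so $U$ is open. For the plus sign, $U$ is dense by Steps 1 and 2. For the minus sign, density follows by the reflection $\xi\mapsto-\xi$, which preserves $\mathcal C$ and each segment $Q_h$.

By Baire's theorem, some $C$ belongs to all these countably many sets $U$. With $Q_i=C$ we have

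$$\limsup_k\xi_k\ge1/2,\qquad\liminf_k\xi_k\le-1/2$$

for each rational initial point. The steps (1.2) are nonexpansive, so these inequalities extend to every initial point. The sequence is bounded, by Proposition 3.4, and therefore has at least two accumulation points. ■

4.2 We can now state the main result.

THEOREM *Let $w_*$ be a positive weight function, and let the control satisfy (1.3). The following statements are equivalent.*

*a) Conditions (A) and (B) hold.*

*b) The control is universal.*

*c) For every family of $m$ nonempty compact convex sets in $\mathbb R^3$, there is an initial point from which the sequence (1.2) converges to a point of $M$.*

*Proof* Theorem 3.3 shows that (a) implies (b), and clearly (b) implies (c). Assume (c). Then (A) holds by (3.4), and (B) holds by Theorem 4.1. ■

4.3 If unbounded sets are allowed, the failure can be seen on an explicit problem.

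*Example* Suppose that (A) and (4.1) hold. Take $Q_i=K$, and let the other sets be the lines $\mathbb R\times\{c_h\}\times\{-1\}$. Then $M=[-3,\infty[\,\times\{0\}\times\{-\mu\}$. Since $K+(1,0,0)\subseteq K$, no projection decreases the first coordinate. If $\xi_0>-3$ and $\{x^k\}$ converged to a point of $M$, then $\xi_k'+3$ would tend to a positive limit. The computation of Step 2, with other constants in (4.2), would then contradict (4.1).

4.4 The dimension in Theorem 4.1 cannot be lowered: *for compact convex sets in the plane, (A) implies convergence to a point of $M$.*

If $M$ is a point, apply Proposition 3.4. If $M$ has interior points, then (2.2) gives $R=0$, and the proof of Theorem 3.3 does not need (B).

Otherwise $M$ is a segment. Let $z$ be a relative interior point of it. Either $z-r_i$ is interior to $Q_i$, or the boundary of $Q_i$ near $z-r_i$ lies in the segment $M-r_i$. In both cases $x-P_ix$ is orthogonal to $M$ for all $x$ near $z$. The coordinate of $x^k$ along $M$ therefore cannot change while $x^k$ is near $z$. Since $d(x^k,M)\to0$ and the steps tend to zero, this coordinate cannot have two accumulation points.

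## 5. PRACTICAL CONSIDERATIONS

5.1 We begin with the controls of [5].

COROLLARY *Suppose that $\inf\lambda_k>0$. Then (A) holds if and only if $w_k\to w_*$. If $m\ge3$, the control is universal if and only if $\sum\|w_k-w_*\|^2<\infty$.*

*Proof* We have

$$v_{k+1}-w_*=(1-\lambda_k)(v_k-w_*)+\lambda_k(w_k-w_*).$$

Apply Lemma 2.4 in one direction, and solve for $w_k-w_*$ in the other. This shows that $v_k-w_*$ tends to zero, or is square summable, exactly when $w_k-w_*$ has the same property.

For $m\ge3$, the number $\max_i\sigma_k(i)$ is the difference between the largest and the smallest value of $\rho_k$. The $w_*$-mean of $\rho_k$ is 1, so this number is comparable to $\|v_k-w_*\|$. When $w_k\to w_*$, all the weights $w_k(i)$ are eventually at least $\omega/2$. In that case (B) is equivalent to $\sum\|v_k-w_*\|^2<\infty$. ■

Thus, for $m\ge3$, weights which approach $w_*$ at the exact rate $k^{-1/2}$, even monotonically, can destroy convergence. For polyhedra, or for two sets, every rate is admissible.

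5.2 A *row-action* control has $w_k=\delta_{i_k}$ for all $k$. No ordering of the sets avoids the following restriction.

THEOREM *If $m\ge3$, every universal row-action control satisfies $\sum\lambda_k^3<\infty$.*

*Proof* Conditions (A) and (B) hold, by Theorem 4.2. Since $v_{k+1}-v_k=\lambda_k(\delta_{i_k}-v_k)$, condition (A) forces $\lambda_k\to0$.

Let $q_k$ and $\nu_i$ be the vectors in $\mathbb R^m$ obtained from $\rho_k$ and $\delta_i$ by subtracting their arithmetic means. Then $q_k\to0$. Put $\Phi(q)=\sum_jq(j)^3$, and note that

$$\Phi(\nu_i)=(m-1)(m-2)/m^2=:\varphi>0 .$$

Fix a large $k$, and write $i=i_k$ and $a=\lambda_k/w_*(i)$. By (1.5) and (1.4), there are a number $t$ and a vector $s$ such that

$$(1-\lambda_k)q_k=t\nu_i+s,\qquad q_{k+1}=(t+a)\nu_i+s,\qquad\|s\|\le\sqrt m\,\sigma_k(i).$$

Expanding the cubes gives

$$\Phi(q_{k+1})-\Phi((1-\lambda_k)q_k)\ge\varphi a\,(3t^2+3ta+a^2)-3a\,(2|t|+a)\|s\|-3a\|s\|^2 .$$

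We have $3t^2+3ta+a^2\ge(t^2+a^2)/6$. Also, $\lambda_k\le a\le\lambda_k/\omega$, and $\|q_k\|^2\le8(t^2+\|s\|^2)$ once $\lambda_k\le1/2$. By the arithmetic–geometric mean inequality, the right-hand side is therefore at least

$$c\,\lambda_k(\|q_k\|^2+\lambda_k^2)-c'\lambda_k\sigma_k(i)^2,$$

with positive constants $c,c'$ depending only on $m$ and $\omega$. Furthermore,

$$|\Phi((1-\lambda_k)q_k)-\Phi(q_k)|\le3\lambda_k\|q_k\|^3\le c\,\lambda_k\|q_k\|^2$$

for large $k$. Hence

$$c\,\lambda_k^3\le\Phi(q_{k+1})-\Phi(q_k)+c'\lambda_k\sigma_k(i_k)^2 .$$

Summing and using (B) completes the proof. ■

5.3 Suppose that the steps are grouped into *sweeps*. Sweep $s$ uses each set once, in an arbitrary order, with a common parameter $\gamma_s$.

COROLLARY *Let $w_*\equiv1/m$, and let the control consist of sweeps. Then (A) holds if and only if $\gamma_s\to0$. If $m\ge3$, the control is universal if and only if $\sum\gamma_s^3<\infty$.*

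*Proof* Necessity in both statements was shown in 5.2. Suppose that $\gamma_s\to0$, and put $a_s=\|v_{ms}-w_*\|$. The vectors $\delta_i-w_*$ sum to zero over a sweep. Hence, for large $s$ and a constant $L$,

$$a_{s+1}\le(1-\gamma_s)a_s+L\gamma_s^2,\qquad\|v_k-w_*\|\le a_s+L\gamma_s\quad(ms\le k<ms+m).$$

Apply Lemma 2.4 with $\gamma_s$ in place of $\lambda_k$. Part (i) gives (A). If $\sum\gamma_s^3<\infty$, part (ii) gives $\sum\lambda_k\|v_k-w_*\|^2<\infty$, which implies (B). ■

For $\gamma_s=(s+1)^{-p}$ with $0<p\le1$, the method therefore converges for all polyhedra in finite dimension. For $m\ge3$ general convex sets, it is universal exactly when $p>1/3$.

5.4 Random sampling requires faster decay. The first assertion below is classical in substance (cf. [4]), and the second shows that it cannot be improved.

COROLLARY *Let $m\ge3$. Let $\lambda_k\in\,]0,1]$ be deterministic and satisfy (1.3), and let $w_k=\delta_{i_k}$, where the $i_k$ are independent with distribution $w_*$.*

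*i) If $\sum\lambda_k^2<\infty$, the control is almost surely universal.*

*ii) If $\sum\lambda_k^2=\infty$ and $x^0\in\mathbb R^3$, there are nonrandom compact convex sets in $\mathbb R^3$ for which, almost surely, the sequence (1.2) does not converge to a point of $M$.*

*Proof* For $j\ne l$, the bounded sequence $\alpha_k=\rho_k(j)-\rho_k(l)$ satisfies $\alpha_{k+1}=(1-\lambda_k)\alpha_k+\lambda_k\theta_k$. The variables $\theta_k$ are independent, identically distributed and bounded, with mean zero and positive variance. Thus

$$\alpha_{k+1}^2-\alpha_k^2=-\lambda_k(2-\lambda_k)\alpha_k^2+2\lambda_k(1-\lambda_k)\alpha_k\theta_k+\lambda_k^2\theta_k^2. \tag{5.1}$$

We use two facts from [16, Chapter VII]. A square-integrable martingale converges almost surely on the event where the sum of its conditional variances is finite. A series of uniformly bounded nonnegative adapted variables converges, up to a null set, exactly where the series of their conditional means does. By the first fact, the sum of the middle terms in (5.1) converges almost surely on the event $\sum\lambda_k\alpha_k^2<\infty$.

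(i) Taking expectations in (5.1) shows that this event has probability one. Then $\alpha_k^2$ converges almost surely, necessarily to zero. As this holds for all $j,l$, conditions (A) and (B) follow.

(ii) Now $\sum\lambda_k^2\theta_k^2=\infty$ almost surely, so (5.1) forces $\sum\lambda_k\alpha_k^2=\infty$ almost surely. By the second fact, (4.1) holds almost surely for any fixed distinct $i,j,l$.

Each event $\{v_k(h)\to w_*(h)\}$ is a tail event, by Lemma 2.4. If one of them is null, the singletons in (3.4) give the required sets. Otherwise (A) holds almost surely. In that case repeat Step 3 of Theorem 4.1, replacing $U$ by the set of those $C$ for which the event in (4.4) has probability greater than $1-1/N$. This set is open by Fatou's lemma. It is dense because the sets $C'$ of Step 1 do not depend on the sample. For $C$ in the intersection of these sets, $\{\xi_k\}$ almost surely fails to converge. ■

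5.5 Blocks of more than one set can overcome the cubic restriction of Theorem 5.2.

*Example* Choose numbers $\gamma_s\in\,]0,1]$ which tend to zero arbitrarily slowly and have a divergent sum. Let $w_{2s}$ be the normalized restriction of $w_*$ to $I\setminus\{1\}$, let $w_{2s+1}=\delta_1$, and put

$$\lambda_{2s}=\gamma_s,\qquad\lambda_{2s+1}=\frac{\gamma_sw_*(1)}{1-w_*(1)+\gamma_sw_*(1)} .$$

Induction gives $v_{2s}=w_*$ and $\sigma_{2s+1}(1)=0$. Thus (A) holds and every term of (B) vanishes, so the control is universal. Here $\sum\lambda_k\|v_k-w_*\|^2$ diverges whenever $\sum\gamma_s^3$ does. This shows that $\sigma_k(i)$ cannot be replaced by $\|v_k-w_*\|$ in (B).

5.6 The running weights require the storage of $m$ numbers and no additional projections. The convergence proofs of Section 3 use only the values of $\lambda_k$ and $w_k$ that actually occur. They therefore also apply to point-dependent rules, of the kind proposed in [5], whenever the resulting values satisfy (1.3) and the stated conditions.
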